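# On Compressive Ensemble Precision Matrices: A Short Proof that a Linear Ensemble Size Suffices

Claude

*Autonomous unpublished manuscript*

## Abstract

A singular covariance can be given a well-conditioned inverse by inverting many random low-dimensional projections of it and averaging. Kabán (2017) proved that, under a condition on the dimensions, an ensemble of size linear in the data dimension approximates the infinite ensemble in expected spectral norm. That proof verifies a regularity property and then invokes Youssef's theorem on sums of heavy-tailed random matrices. Here we give a short, self-contained proof. Conditionally on one Gram matrix, an ensemble member is light-tailed, with a scale given by a single random number. The textbook net argument therefore applies. We recover the original bound, with its exponent in the tolerance and an explicit constant, from an estimate that does not need the condition at all. The regularity property follows from the same lemma.

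**Keywords:** Ensemble Learning, Compressive Learning, Random Matrix Theory, Sub-Gaussian Vectors

## 1. Introduction

With fewer observations than features the sample covariance is singular, and any method that needs its inverse must regularise it. One option is shrinkage (Ledoit & Wolf, 2004). Another, due to Marzetta et al. (2011), is to average the inverses of random compressions. The same average arises in ensembles of compressive linear discriminants (Durrant & Kabán, 2015).

Let $M$ be a $d\times d$ positive semi-definite matrix of rank $\rho<d$, and let $1\le k<\rho-1$. Let $R,R_1,\dots,R_m$ be independent $k\times d$ matrices with i.i.d. standard Gaussian entries. The infinite and finite ensembles are

$$\mathrm{ic}_k(M)=\mathrm E[R^T(RMR^T)^{-1}R],\qquad \hat{\mathrm{ic}}_k(M)=\frac1m\sum_{i=1}^m R_i^T(R_iMR_i^T)^{-1}R_i. \tag{1}$$

How large must $m$ be for these to be close in the spectral norm $\|\cdot\|$? Throughout, we write

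$$\bar\rho=d-\rho,\qquad \nu=\rho-k+1\ge3,\qquad q=\nu/2,\qquad M_0=\mathrm{diag}(I_\rho,0).$$

Kabán (2017) answers the question assuming that, for some $c,\eta>0$,

$$k\left(\frac t{\bar\rho}\right)^{\bar\rho/2}\left(\frac{\bar\rho+\nu}{t+\nu}\right)^{(\bar\rho+\nu)/2}t^{1+\eta}\le c\qquad\text{for all } t\ge c\bar\rho. \tag{2}$$

Increasing $c$ weakens (2), so we take $c\ge1$. Her Theorem 8 says that a normalised ensemble member for $M_0$ then has the matrix strong regularity (MSR) property. Her main result, Corollary 10, concludes that $m\ge C_1(c,\eta)\,d/\epsilon^{2+2/\eta}$ gives expected relative error at most $\epsilon$. General $M$ is reached through its condition number. A later article (Kabán, 2020) reports linear ensemble sizes for both the covariance and its inverse; our comparisons and numbering refer to the 2017 paper.

The original proof splits the ensemble member into blocks, bounds one block using the matrix-variate T distribution, and treats the other separately. The passage from one member to the ensemble is supplied by Youssef (2013), who extends the randomised barrier method of Srivastava & Vershynin (2013) to matrices. That theorem carries most of the weight: it tracks the two edges of the spectrum by separate potential-function arguments as the summands are added.

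The proof below needs neither that theorem nor any other covariance estimation or matrix concentration theorem. Its one specific ingredient is Lemma 1, which says that after conditioning the whole ensemble member is light-tailed on a single random scale. We prove the ensemble size bound directly (Corollary 5), and also prove the MSR property (Theorem 7). In the latter, the MSR constant is a function of $(c,\eta)$. The original statement uses $c$ itself, and Section 4 shows that this cannot be taken literally.

The techniques we combine are standard. The net argument is the usual one for sub-Gaussian vectors (Vershynin, 2012). Symmetrising and then extracting the largest summand from the variance goes back to Rudelson (1999). We linearise a square with an auxiliary Gaussian as in Hsu et al. (2012), and control an inverse Wishart trace through its diagonal entries as in Halko et al. (2011). Kabán (2017, Section 2.1) already passes to traces and individual rows for the null-space block.

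## 2. Technical ingredients

### 2.1. A random scale for one ensemble member

Write $R=[P\ \ S]$, where $P$ has $\rho$ columns, and put $G=PP^T=RM_0R^T$. Then

$$X:=R^TG^{-1}R=\sum_{j=1}^k y_jy_j^T,\qquad y_j=R^TG^{-1/2}e_j.$$

Three observations give the law of each $y_j$.

- Its first $\rho$ coordinates form the unit vector $\theta_j=P^TG^{-1/2}e_j$. Replacing $P$ by $PQ$, with $Q$ orthogonal, preserves $G$ and the law of $P$, and rotates $\theta_j$. Hence $\theta_j$ is uniform on the sphere and independent of $G$.
- Given $P$, its remaining coordinates are i.i.d. $N(0,(G^{-1})_{jj})$. So they equal $\sqrt{(G^{-1})_{jj}}\,g_j$, where $g_j$ is a standard Gaussian vector independent of $P$.
- By the Schur complement formula, $1/(G^{-1})_{jj}$ is the squared distance from row $j$ of $P$ to the span of the other $k-1$ rows. It is therefore $\chi^2_\nu$, and $\xi_j:=(\nu-2)(G^{-1})_{jj}$ has mean 1.

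Taking expectations gives the known formula

$$\Sigma:=\mathrm{ic}_k(M_0)=\mathrm{diag}\Big(\frac k\rho I_\rho,\ \frac k{\nu-2}I_{\bar\rho}\Big). \tag{3}$$

The normalised ensemble member, which has mean $I_d$, is thus

$$U:=\Sigma^{-1/2}X\Sigma^{-1/2}=\frac1k\sum_{j=1}^k z_jz_j^T,\qquad z_j=\big(\sqrt\rho\,\theta_j,\ \sqrt{\xi_j}\,g_j\big). \tag{4}$$

The vectors $z_1,\dots,z_k$ are dependent, but we will combine them only through convexity.

**Lemma 1 (Random scale)** *Let $\tau_j=4(1+\xi_j)$ and $T=\frac1k\sum_j\tau_j$, so that $T$ is a function of $G$ and $\mathrm ET=8$. For every orthogonal projection $A$ of rank $r$,*

$$\mathrm E\big[e^{\mathrm{Tr}(AU)/T}\,\big|\,G\big]\le2^{r/2}. \tag{5}$$

*Moreover, for all $s>0$,*

$$\mathrm E(T-s)_+\le 2s\,(11/s)^q. \tag{6}$$

**Proof.** A standard Gaussian vector in $\mathbb R^\rho$ is a uniform unit vector times an independent length. By Jensen's inequality, the $2l$-th moment of that length is at least $\rho^l$. So the even moments of $\langle\sqrt\rho\,\theta_j,u\rangle$ are at most those of $N(0,\|u\|^2)$, and its odd moments vanish. Since $\theta_j,g_j,G$ are independent, it follows that

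$$\mathrm E\big[e^{\langle z_j,x\rangle}\,\big|\,G\big]\le e^{(1+\xi_j)\|x\|^2/2}=e^{\tau_j\|x\|^2/8}\qquad(x\in\mathbb R^d).$$

Let $h$ be an independent standard Gaussian vector in $\mathbb R^d$. Integrating over $h$ and $z_j$ in either order gives

$$\mathrm E\big[e^{\|Az_j\|^2/\tau_j}\,\big|\,G\big]=\mathrm E\big[e^{\sqrt{2/\tau_j}\,\langle z_j,Ah\rangle}\,\big|\,G\big]\le\mathrm Ee^{\|Ah\|^2/4}=2^{r/2}.$$

Now $\mathrm{Tr}(AU)/T$ is a convex combination of the numbers $\|Az_j\|^2/\tau_j$, with weights $\tau_j/(kT)$ that depend only on $G$. Convexity of the exponential gives (5).

For $u\ge0$, Markov's inequality gives

$$\Pr\{\xi_j>u\}\le\Pr\{u\chi^2_\nu<\nu\}\le e^{q}\,\mathrm Ee^{-u\chi^2_\nu/2}=\Big(\frac e{1+u}\Big)^q.$$

As $4e<11$, we get $\Pr\{\tau_j>s\}\le(11/s)^q$ for all $s>0$, the case $s<4$ being trivial. By convexity again,

$$\mathrm E(T-s)_+\le\mathrm E(\tau_1-s)_+\le\int_s^\infty(11/u)^q\,du=\frac{s\,(11/s)^q}{q-1}.$$

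Since $q\ge3/2$, this proves (6). ∎

### 2.2. Tools from random matrix theory

We need only two elementary facts (see Vershynin, 2012), whose proofs we recall.

**Lemma 2** *(i) If $U_1,\dots,U_m$ are independent integrable random matrices and $\sigma_1,\dots,\sigma_m$ are independent uniform signs, independent of the $U_i$, then $\mathrm E\|\sum_i(U_i-\mathrm EU_i)\|\le2\,\mathrm E\|\sum_i\sigma_iU_i\|$.*

*(ii) There is a set $\mathcal N$ of at most $9^d$ unit vectors such that $\|B\|\le2\max_{x\in\mathcal N}|x^TBx|$ for every symmetric $d\times d$ matrix $B$.*

**Proof.** (i) By Jensen's inequality, replacing $\mathrm EU_i$ by an independent copy $U_i'$ can only increase the left side. The differences $U_i-U_i'$ are symmetrically distributed, so we may insert the signs and apply the triangle inequality.

(ii) Take a maximal $1/4$-separated subset of the sphere. Comparing volumes bounds its size by $9^d$. Moving a unit vector $x$ to the nearest point of this set changes $x^TBx$ by at most $\|B\|/2$. ∎

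## 3. Estimating the ensemble size

Let $U_i,G_i,T_i$ be the copies of $U,G,T$ built from $R_i$.

### 3.1. Roadmap

Lemma 3 extracts two simple inequalities from condition (2). Theorem 4 bounds the ensemble size in all dimensions, and substituting Lemma 3 gives the linear bound, Corollary 5. Sections 3.4 and 3.5 then derive the MSR property and the extension to general $M$. Neither is needed for Corollary 5.

### 3.2. Unpacking the assumption

**Lemma 3** *We always have $d\le3^qk\bar\rho$. If (2) holds, then $q\ge1+\eta$ and $d\le(3c)^q$.*

**Proof.** First, $d=(k+\bar\rho-1)+2q\le k\bar\rho\,(1+2q)\le3^qk\bar\rho$. For $t\ge\bar\rho$ we have $(\bar\rho+\nu)/(t+\nu)\ge\bar\rho/t$, so (2) implies

$$k(\bar\rho/t)^q\,t^{1+\eta}\le c\qquad(t\ge c\bar\rho).$$

Letting $t\to\infty$ gives $q\ge1+\eta$. Taking $t=c\bar\rho$ gives $k\bar\rho\le c^q$. ∎

### 3.3. Main result

**Theorem 4** *Let $1\le k<\rho-1$, $\rho<d$, $\epsilon\in(0,1)$ and $C=160^2$. Then*

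$$m\ge\Big(\frac{Cd}{\epsilon^2}\Big)^{\nu/(\nu-2)}\quad\text{implies}\quad \mathrm E\Big\|\frac1m\sum_{i=1}^mU_i-I_d\Big\|\le\epsilon.$$

**Proof.** Let $B=\sum_i\sigma_iU_i$, with signs as in Lemma 2. Write $\mathrm E'$ for expectation given $G_1,\dots,G_m$. Under this conditioning the $T_i$ are constants and the summands of $B$ remain independent. Put

$$\delta=\epsilon/32,\qquad\lambda=\delta/\max_iT_i.$$

Fix a unit vector $x$ and let $Z_i=x^TU_ix/T_i\ge0$. By (5) with $A=xx^T$, we have $\mathrm E'\cosh Z_i\le\sqrt2<3/2$. The power series of $\cosh$ shows that $\cosh(az)-1\le a^2(\cosh z-1)$ for $|a|\le1$. Since $\lambda T_i\le\delta\le1$,

$$\mathrm E'e^{\pm\lambda\sigma_ix^TU_ix}=\mathrm E'\cosh(\lambda T_iZ_i)\le1+\tfrac12(\lambda T_i)^2\le e^{\lambda\delta T_i/2}.$$

Multiply over $i$, and use Jensen's inequality and Lemma 2(ii):

$$\exp\Big(\frac\lambda2\,\mathrm E'\|B\|\Big)\le\sum_{x\in\mathcal N}\mathrm E'\big[e^{\lambda x^TBx}+e^{-\lambda x^TBx}\big]\le2\cdot9^d\exp\Big(\frac{\lambda\delta}2\sum_iT_i\Big).$$

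As $2\cdot9^d\le e^{3d}$, taking logarithms yields

$$\mathrm E'\|B\|\le\frac{6d}\delta\max_iT_i+\delta\sum_iT_i. \tag{7}$$

It remains to average over the scales. We have $\mathrm ET_i=8$, and (6) with $s=11m^{1/q}$ gives

$$\mathrm E\max_iT_i\le s+m\,\mathrm E(T-s)_+\le33\,m^{1/q}.$$

By Lemma 2(i), therefore,

$$\mathrm E\Big\|\frac1m\sum_iU_i-I_d\Big\|\le\frac2m\,\mathrm E\|B\|\le\frac{396\,d}{\delta\,m^{1-1/q}}+16\delta. \tag{8}$$

The hypothesis says that $m^{1-1/q}\ge Cd/\epsilon^2$, so each term is at most $\epsilon/2$. ∎

**Corollary 5 (Required ensemble size; Kabán, 2017, Corollary 10)** *Assume (2), and let $\epsilon\in(0,1)$. If*

$$m\ge(3Cc)^3\,\frac d{\epsilon^{2+2/\eta}},$$

*then*

$$\mathrm E\big\|\hat{\mathrm{ic}}_k(M_0)-\mathrm{ic}_k(M_0)\big\|\le\epsilon\,\|\mathrm{ic}_k(M_0)\|=\epsilon\,\frac k{\rho-k-1}.$$

**Proof.** Let $\gamma=\nu/(\nu-2)=q/(q-1)$. By $\nu\ge3$ and Lemma 3, we have $\gamma\le\min\{3,1+1/\eta\}$ and $d^\gamma=d\,(d^{1/q})^\gamma\le d\,(3c)^\gamma$. Hence

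$$(Cd/\epsilon^2)^\gamma\le(3Cc)^3\,d/\epsilon^{2+2/\eta}\le m,$$

and Theorem 4 applies. Finally, $\hat{\mathrm{ic}}_k(M_0)-\Sigma=\Sigma^{1/2}\big(\frac1m\sum_iU_i-I_d\big)\Sigma^{1/2}$, and $\|\Sigma\|=k/(\rho-k-1)$ by (3). ∎

**Remark 6** Even without (2), the first part of Lemma 3 gives $d^\gamma\le27(k\bar\rho)^{6/\nu}d$. So for fixed $k$ and $\epsilon$, a linear ensemble size suffices whenever $\nu\ge a\log\bar\rho$ for some fixed $a>0$. Kabán (2017, Remark 9) reaches this logarithmic regime by verifying (2) through a further inequality, due to Y. Baruch. That step is not needed here.

### 3.4. Matrix strong regularity

Following Youssef (2013), a positive semi-definite random matrix $U$ with $\mathrm EU=I_d$ satisfies MSR with constants $(c',\eta)$ if

$$\Pr\{\|AUA\|\ge t\}\le c'/t^{1+\eta}$$

for every orthogonal projection $A$ of rank $r\ge1$ and every $t\ge c'r$. The definition requires mean $I_d$, so the matrix in question is the normalised member (4), as in equation (14) of Kabán (2017).

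**Theorem 7 (cf. Kabán, 2017, Theorem 8)** *Under (2), $U$ satisfies MSR with $(c',\eta)$, where $c'$ depends only on $c$ and $\eta$.*

**Proof.** Put $p=1+\eta$, so that $p\le q$ by Lemma 3. Markov's inequality and (6) at $s/2$ give $\Pr\{T>s\}\le2(22/s)^q\le(44/s)^q$. Probabilities are at most 1, so also $\Pr\{T>s\}\le(44/s)^p$.

By (5), $\Pr\{\mathrm{Tr}(AU)\ge t\mid G\}\le2^{r/2}e^{-t/T}$, which is at most $e^{-t/(2T)}$ when $T\le t/r$. Hence

$$\Pr\{\|AUA\|\ge t\}\le\Pr\{\mathrm{Tr}(AU)\ge t\}\le(44r/t)^q+\mathrm Ee^{-t/(2T)}. \tag{9}$$

Let $L=44(3c)^p$ and $t\ge Lr$. Using $p\le q$ and $r\le d\le(3c)^q$, we get

$$t^p(44r/t)^q\le(Lr)^p(44/L)^q\le L^p.$$

For the second term in (9),

$$\mathrm Ee^{-t/(2T)}=\int_0^\infty e^{-u}\Pr\{T>t/(2u)\}\,du\le88^p\,\Gamma(p+1)\,t^{-p}.$$

So we may take $c'=L^p+88^p\,\Gamma(p+1)$, which is at least $L$. ∎

### 3.5. General input matrices

The following is the counterpart of Lemma 7 of Kabán (2017). Let $\kappa$ be the ratio of the largest to the smallest non-zero eigenvalue of $M$. Write $X_M=R^T(RMR^T)^{-1}R$, $\Sigma_M=\mathrm{ic}_k(M)$ and $U_M=\Sigma_M^{-1/2}X_M\Sigma_M^{-1/2}$.

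**Proposition 8** *Let $\epsilon\in(0,1)$. If the hypotheses of Theorem 4 or Corollary 5 hold with $\epsilon/\kappa$ in place of $\epsilon$, then*

$$\mathrm E\|\hat{\mathrm{ic}}_k(M)-\mathrm{ic}_k(M)\|\le\epsilon\,\|\mathrm{ic}_k(M)\|.$$

*Under (2), $U_M$ satisfies MSR with $(\kappa^{1+\eta}c',\eta)$.*

**Proof.** After rotating and rescaling, we may assume $M_0\preceq M\preceq\kappa M_0$. Then $X/\kappa\preceq X_M\preceq X$, and so $\Sigma\preceq\kappa\Sigma_M$. With $D=\Sigma_M^{-1/2}\Sigma^{1/2}$, this gives $U_M\preceq DUD^T$ and $\|D\|^2\le\kappa$.

Given an orthogonal projection $A$, let $A'$ be the orthogonal projection onto the range of $D^TAD$. It has the same rank as $A$, and $D^TAD\preceq\kappa A'$. Thus

$$\mathrm{Tr}(AU_M)\le\kappa\,\mathrm{Tr}(A'U).$$

The MSR claim follows from the trace bound (9), applied to $A'$ at $t/\kappa$. Also, (5) holds for $U_M$ with scale $\kappa T$. The proof of Theorem 4 therefore applies to $U_M$, with the right sides of (7) and (8) multiplied by $\kappa$. Take $\delta=\epsilon/(32\kappa)$ and undo the normalisation as in Corollary 5. ∎

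## 4. Demonstration of tightness

Two examples show the limits of these statements.

**The power of $d$ in Theorem 4 is optimal for fixed $k$ and $\rho$.** Let $W_i$ be the lower right $\bar\rho\times\bar\rho$ block of $U_i$. By (3) and positive semi-definiteness,

$$\frac{\|\hat{\mathrm{ic}}_k(M_0)-\Sigma\|}{\|\Sigma\|}\ge\Big\|\frac1m\sum_iW_i-I_{\bar\rho}\Big\|\ge\frac1m\max_i\|W_i\|-1.$$

By (4), $\|W_i\|\ge\xi^{(i)}\|g^{(i)}\|^2/k$, where $(\xi^{(i)},g^{(i)})$ is the $i$-th copy of $(\xi_1,g_1)$. The index that maximises $\xi^{(i)}$ is independent of the $g^{(i)}$, so

$$\mathrm E\max_i\|W_i\|\ge(\bar\rho/k)\,\mathrm E\max_i\xi^{(i)}.$$

The $\chi^2_\nu$ density is of order $u^{q-1}$ near zero. Hence $\Pr\{\xi_1>s\}\ge bs^{-q}$ for $s\ge1$, with $b=b(\nu)>0$. Taking $s=m^{1/q}$ gives $\mathrm E\max_i\xi^{(i)}\ge(1-e^{-b})m^{1/q}$. An expected relative error of at most 1 therefore forces

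$$m\ge\Big(\frac{(1-e^{-b})(d-\rho)}{2k}\Big)^{\nu/(\nu-2)}.$$

In particular, linear growth does require some condition on the dimensions.

**One cannot take $c'=c$ in Theorem 7.** Let $k=1$, $\rho=\bar\rho=\nu=n$, $c=2$ and $\eta=3$. For $t=un$ with $u\ge2$ and $n\ge8$, the left side of (2) is

$$\Big(\frac{4u}{(1+u)^2}\Big)^{n/2}(un)^4\le(8/9)^{n/2-4}(4n)^4,$$

because $4u/(1+u)^2\le\min\{8/9,4/u\}$. So (2) holds for all large $n$. However, by (4) the entry $U_{dd}$ converges in law to $\chi^2_1$, and $\Pr\{\chi^2_1\ge2\}>0.15$. MSR with constants $(2,3)$, applied to $A=e_de_d^T$ and $t=2$, would require $\Pr\{U_{dd}\ge2\}\le1/8$. This correction does not affect the ensemble size bound, whose constant may depend on $c$ and $\eta$ in any case.

## 5. Conclusions and future work

The heavy tails of a compressive ensemble member are governed by one scalar, $T=4+4(\nu-2)\mathrm{Tr}(G^{-1})/k$. Conditioning on $G$ reduces the ensemble size problem to a sub-Gaussian net argument and the estimate $\mathrm E\max_iT_i\le33\,m^{2/\nu}$. This gives Kabán's linear bound, and also the correct power of $d$ when $k$ and $\rho$ are fixed.

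Our convexity step discards any benefit from averaging over the $k$ rows within a member, and we have not tried to optimise the exponent of $\epsilon$. It would be interesting to obtain the sharp joint dependence on $k$ and $\epsilon$ by an equally short argument.

## References

R.J. Durrant, A. Kabán. Random projections as regularizers: Learning a linear discriminant from fewer observations than dimensions. Machine Learning 99(2):257-286, 2015.

N. Halko, P.G. Martinsson, J.A. Tropp. Finding structure with randomness: Probabilistic algorithms for constructing approximate matrix decompositions. SIAM Review 53(2):217-288, 2011.

D. Hsu, S.M. Kakade, T. Zhang. A tail inequality for quadratic forms of subgaussian random vectors. Electronic Communications in Probability 17, 2012. arXiv:1110.2842.

A. Kabán. On compressive ensemble induced regularisation: How close is the finite ensemble precision matrix to the infinite ensemble? In Proc. of 28th International Conference on Algorithmic Learning Theory, PMLR 76:617-628, 2017.

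A. Kabán. Sufficient ensemble size for random matrix theory-based handling of singular covariance matrices. Analysis and Applications 18(5):929-950, 2020.

O. Ledoit, M. Wolf. A well-conditioned estimator for large-dimensional covariance matrices. J. of Multivariate Analysis 88(2):365-411, 2004.

T. Marzetta, G. Tucci, S. Simon. A random matrix theoretic approach to handling singular covariance estimates. IEEE Trans. on Information Theory 57(9):6256-6271, 2011.

M. Rudelson. Random vectors in the isotropic position. J. of Functional Analysis 164(1):60-72, 1999.

N. Srivastava, R. Vershynin. Covariance estimation for distributions with $2+\varepsilon$ moments. Annals of Probability 41(5):3081-3111, 2013.

R. Vershynin. Introduction to the non-asymptotic analysis of random matrices. In Compressed Sensing: Theory and Applications, Cambridge University Press, 210-268, 2012.

P. Youssef. Estimating the covariance of random matrices. Electronic J. of Probability 18:107, 2013. arXiv:1301.6607.
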